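\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of XFEM error estimates for optimal control of the Poisson equation in polygons with one re-entrant corner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the optimal error estimates of Wang, Yang and Xie for two extended finite element discretizations of a control-constrained Dirichlet problem in a polygon with one re-entrant corner. The mesh is any shape-regular triangulation of the polygon, and the cut-off singular function is assumed to satisfy the boundary condition. The XFEM approximation theorem quoted in the original proof is replaced by Lagrange interpolation of the coefficients of the enrichment functions. No separate estimates for tip, cut or blending elements are needed. The argument also covers meshes that ignore a straight crack, if the crack carries a homogeneous Neumann condition and meets the outer boundary at a right angle. An example shows that the estimates can fail when a Dirichlet condition is imposed strongly on an unfitted crack.
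\end{abstract}

\section{Introduction}

This note concerns the problem of minimizing
\begin{equation}\label{objective}
J(y,u):=\frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Omega u^2\,dx
\end{equation}
under the state equation
\begin{equation}\label{state}
-\Delta y=u+f\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega,
\end{equation}
and the bounds
\begin{equation}\label{bounds}
u\in U_{ad}:=\{v\in L^2(\Omega):\ u_0\le v\le u_1\ \text{a.e.}\}.
\end{equation}
The data are $\alpha>0$ and $f,y_d,u_0,u_1\in L^2(\Omega)$ with $u_0\le u_1$. The bounded polygon $\Omega\subset\mathbb R^2$ has one re-entrant corner, whose angle is $\pi/\beta$ with $\frac12\le\beta\le1$. The value $\beta=\frac12$ describes a crack.

At the corner the state behaves like a multiple of $S=r^\beta\sin\beta\theta$, which slows down the convergence of linear elements. The full rate can be recovered by grading the mesh \cite{ARW} or by enriching the finite element space \cite{SF,BM}. The extended finite element method (XFEM) \cite{BB,MDB} takes the second route. It also uses a Heaviside function $H$ to represent a crack that the mesh does not follow.

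Wang, Yang and Xie \cite{WYX} combined Hinze's variational discretization \cite{Hinze} with two such spaces. One contains $\chi S$ for a cut-off function $\chi$. The other contains the products of $S$ with the hat functions in a fixed neighborhood of the corner. Their main result \cite[Theorem 4.2]{WYX} gives order $h^2$ in $L^2$ for the control, state and co-state, and order $h$ in $H^1$ for the last two.

The principal ingredient of their proof is the approximation theorem of Nicaise, Renard and Chahine \cite{NRC}, which sharpens work of Chahine, Laborde and Renard \cite{CLR}. That theorem rests on a special interpolation operator. Its error is estimated separately on the triangle containing the tip, on the triangles totally or partially enriched with $H$, and on the blending layer at the edge of the enrichment area. A related method with a different enriched space is analyzed in \cite{ZBB}. Abstract results on variational discretization, such as \cite{GKVW}, still need an approximation theorem as input.

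Here we avoid this classification of triangles. We write the solution of a Poisson problem as
\[
w_0+z\,H+K\chi\,S,
\]
where $K$ is a number and the coefficients $w_0,z,\chi$ are $H^2$ functions on the meshed domain. We then interpolate the coefficients. For the fixed enrichment area the approximation is
\begin{equation}\label{idea}
I_hw_0+(I_hz_h)\,H+K(I_h\chi)\,S,
\end{equation}
where $I_h$ is the Lagrange interpolant and $z_h$ is $z$ cut off on a strip of width $2h$. On a fitted mesh the middle term is absent, and the approximation estimate takes a few lines. Beyond elementary facts on Sobolev spaces, we quote only the error bounds for $I_h$ and the classical corner expansion, which is a hypothesis in \cite{WYX}.

The simplification lies in \eqref{idea}, and its ingredients have precedents. For the cut-off space on a fitted mesh, the argument is that of Strang and Fix \cite{SF}. Estimating products with hat functions is the basis of the partition of unity method \cite{BM}. Multiplying an enrichment by a ramp or weight function was proposed in \cite{Fries,VGB} as a change of method, whereas here it supplies a comparison function in the unchanged space. Extension from both sides of a discontinuity is used in \cite{HH,CLR,NRC}. The remaining steps are the Aubin--Nitsche argument and the monotonicity argument of \cite{Hinze,WYX}, which we only condense.

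The crack case needs one clarification. The theorem in \cite{WYX} is formulated for triangulations of $\Omega$, and we prove it in that setting for both spaces and all $\beta\in[\frac12,1]$. The crack computations in \cite{WYX}, however, use meshes of the uncracked square. For such meshes the theorem is false if the Dirichlet condition is imposed strongly on the crack. We prove it for unfitted meshes when the crack carries the natural boundary condition, as in \cite{NRC}, and is perpendicular to the side that it meets.

Section 2 fixes the setting and recalls the regularity and optimality conditions. Section 3 contains the approximation argument, and Section 4 deduces the main theorem. Section 5 gives the counterexample.

\section{Preliminary}

We write $\|\cdot\|_m$ and $|\cdot|_m$ for the norm and semi-norm of $H^m(\Omega)$, adding a subscript for other domains. The $L^2(\Omega)$ inner product is $(\cdot,\cdot)$, and $a(v,w):=(\nabla v,\nabla w)$. The re-entrant corner is the origin, and $\Omega$ lies in the sector $0<\theta<\pi/\beta$. A crack is therefore a segment $\Gamma=[0,\ell]\times\{0\}$.

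We treat two cases together. In each, $D$ is the domain to be meshed, and the Dirichlet condition is imposed on $\partial D$.

\begin{description}
\item[Case I (the setting of \cite{WYX}).] Here $\beta\in[\frac12,1]$ and
\[
D:=\Omega,\qquad V:=H^1_0(\Omega),\qquad S:=r^\beta\sin\beta\theta .
\]
\item[Case II (an unfitted Neumann crack).] Here $\Omega=D\setminus\Gamma$, where $D$ is an open convex polygon containing the origin, and $(\ell,0)$ is an interior point of a vertical side of $D$. On both faces of $\Gamma$, the boundary condition in \eqref{state} is replaced by $\partial_ny=0$. Accordingly,
\[
V:=\{v\in H^1(\Omega):\ v=0\text{ on }\partial D\},\qquad S:=r^{1/2}\cos(\theta/2).
\]
\end{description}
In both cases $S\in H^1(\Omega)$, and $|\cdot|_1$ is equivalent to $\|\cdot\|_1$ on $V$. The solution operator $G:L^2(\Omega)\to V$ is defined by
\[
a(Gg,v)=(g,v)\qquad\forall v\in V.
\]
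It is bounded, and it is self-adjoint as an operator on $L^2(\Omega)$.

Let $\chi=\chi(r)\in W^{2,\infty}$ equal $1$ for $r\le r_0$ and $0$ for $r\ge r_1$, where $0<r_0<r_1$. We require $\chi$ to vanish on the sides of $D$ that do not contain the origin, so that $\chi S\in V$. This requirement is tacit in \cite{WYX}, where $\chi S$ serves as a trial function.

The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $\Omega$, $\alpha$, $\chi$, the enrichment radius and the shape regularity of the mesh. In particular, $C$ does not depend on how the crack cuts the mesh.

We use the classical expansion at a corner \cite[Section 4.4]{G85}, \cite[Chapter 2]{G92}. It is the regularity assumption (2.5) of \cite{WYX}, applied there to the state, the co-state and a dual problem.

\begin{lem}\label{regularity}
For every $g\in L^2(\Omega)$ there are $w\in H^2(\Omega)\cap V$ and $K\in\mathbb R$ such that
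\[
Gg=w+K\chi S,\qquad \|w\|_2+|K|\lesssim\|g\|_0 .
\]
\end{lem}

The choice of $\chi$ is immaterial in this statement, since a different choice changes $\chi S$ by an element of $H^2(\Omega)\cap V$.

The functional $u\mapsto J(G(u+f),u)$ is continuous and strongly convex, and $U_{ad}$ is nonempty, closed and convex. Hence there is a unique optimal control. It is characterized by the first order conditions (cf.\ \cite[Chapter 2]{Tr})
\begin{equation}\label{opt}
y=G(u+f),\qquad p=G(y-y_d),\qquad (p+\alpha u,v-u)\ge0\quad\forall v\in U_{ad},
\end{equation}
where $u\in U_{ad}$ and $p$ is the co-state.

\section{XFEM for state and co-state equations}

\subsection{Formulations of XFEM}

Take a shape-regular triangulation $\mathscr T_h$ of $D$, with largest diameter $h$, vertices $a_i$ and hat functions $\varphi_i$. For a fixed enrichment radius $r_s>0$, let $\Theta_S:=\{a_i:|a_i|\le r_s\}$. Put $H:=\pm1$ for $\pm x_2>0$.

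If there is a crack, let $\Theta_H$ consist of the vertices $a_i$ for which it cuts $\supp\varphi_i$ completely. This means that the support has points strictly on both sides of the axis $x_2=0$, and meets this axis only in $\Gamma\setminus\{0\}$. Without a crack, $\Theta_H:=\emptyset$. The two XFEM spaces are
\begin{align*}
V_h^1&:=\bigl(W_h+\spn\{\chi S\}\bigr)\cap V,\\
V_h^2&:=\bigl(W_h+\spn\{\varphi_iS:\ a_i\in\Theta_S\}\bigr)\cap V,
\end{align*}
where $W_h:=\spn\{\varphi_i\}+\spn\{\varphi_iH:\ a_i\in\Theta_H\}$.

Let $V_h$ be either space, and define $G_h:L^2(\Omega)\to V_h$ by
\[
a(G_hg,v_h)=(g,v_h)\qquad\forall v_h\in V_h .
\]
Since $(g,G_hk)=a(G_hg,G_hk)$ for all $g,k\in L^2(\Omega)$, we have
\begin{equation}\label{Gh}
(g,G_hk)=(G_hg,k),\qquad \|G_hg\|_1\lesssim\|g\|_0 .
\end{equation}

\subsection{Error estimates of XFEM}

Set $X:=H^2(D)\cap H^1_0(D)$ and $I_hv:=\sum_iv(a_i)\varphi_i$. Functions in $X$ are continuous and vanish on $\partial D$, so $I_hX\subset V_h$. The standard interpolation estimates \cite[Section 4.4]{BS}, applied on each triangle, give
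\begin{equation}\label{lagrange}
|v-I_hv|_1\lesssim h|v|_2\quad\forall v\in X,\qquad
\|\chi-I_h\chi\|_{W^{1,\infty}(D)}\lesssim h .
\end{equation}

We begin with the singular part. The space $V_h^2$ does not involve $\chi$, so when $V_h=V_h^2$ we may and do choose $\chi$ with $r_1\le r_s$.

\begin{lem}\label{singular}
There is $s_h\in V_h$ with $|\chi S-s_h|_1\lesssim h$.
\end{lem}

\begin{proof}
For $V_h^1$ take $s_h:=\chi S$. For $V_h^2$ take
\[
s_h:=(I_h\chi)S=\sum_{a_i\in\Theta_S}\chi(a_i)\,\varphi_iS .
\]
The factor $S$ vanishes on any side of $D$ that contains the origin, and $I_h\chi$ vanishes on the other sides. Hence $s_h\in V_h^2$. By the product rule and \eqref{lagrange},
\[
|\chi S-s_h|_1\lesssim\|\chi-I_h\chi\|_{W^{1,\infty}(D)}\,\|S\|_1\lesssim h. \qedhere
\]
\end{proof}

Next comes the regular part.

\begin{lem}\label{regular}
For every $w\in H^2(\Omega)\cap V$ there is $w_h\in V_h$ with $|w-w_h|_1\lesssim h\|w\|_2$.
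\end{lem}

\begin{proof}
In Case I we have $w\in X$, and we take $w_h:=I_hw$.

In Case II, fix $\delta\in(0,\ell)$ such that $Q:=[-\delta,\ell)\times[-\delta,\delta]\subset D$. We first show that
\begin{equation}\label{split}
w=w_0+Hz,\qquad w_0,z\in X,\qquad \|w_0\|_2+\|z\|_2\lesssim\|w\|_2,
\end{equation}
with $z$ supported in $[0,\ell]\times[-\delta,\delta]$.

Choose $\zeta\in C_c^\infty((-\delta,2\ell)\times(-\delta,\delta))$ equal to $1$ near $\Gamma$. Then $(1-\zeta)w$ belongs to $X$ and can be included in $w_0$. In proving \eqref{split} we may therefore replace $w$ by $\zeta w$, continued by zero to $\{x_1<\ell\}\setminus\Gamma$.

The usual reflection $v(t):=3v(-t)-2v(-2t)$ in one coordinate $t$ matches values and first derivatives at $t=0$. It thus extends $H^2$ functions boundedly across that line, and it keeps supports within $|t|\le\delta$. Let $c$ be the extension of $w|_{\{x_1<0\}}$ by reflection in $x_1$. Its support lies in $[-\delta,\delta]^2$, so $c\in X$. Moreover, $w-c$ vanishes for $x_1<0$ and on $x_1=\ell$.

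Let $z_\pm$ be the extension of $(w-c)|_{\{\pm x_2>0\}}$ by reflection in $x_2$. This reflection acts along vertical lines, so $z_\pm$ also vanish for $x_1<0$ and on $x_1=\ell$. Hence $z_\pm\in X$, and $w=c+z_\pm$ for $\pm x_2>0$. This proves \eqref{split} with
\[
w_0:=c+\tfrac12(z_++z_-),\qquad z:=\tfrac12(z_+-z_-).
\]

Now fix a smooth function $\psi$ with $\psi(t)=0$ for $t\le1$ and $\psi(t)=1$ for $t\ge2$, and set
\[
z_h:=\psi(x_1/h)\,z\in X,\qquad w_h:=I_hw_0+H\,I_hz_h .
\]
If $z_h(a_i)\ne0$, then $a_i$ is an interior vertex whose first coordinate exceeds $h$. So $\supp\varphi_i\subset\{x_1>0\}$, and either $a_i\in\Theta_H$ or $H\varphi_i=\pm\varphi_i$. Therefore $w_h\in V_h$.

The functions $z$ and $z_h$ differ only on the strip $\Sigma:=Q\cap\{0<x_1<2h\}$. Since $z$ and $\nabla z$ vanish for $x_1<0$, Friedrichs' inequality on horizontal lines gives
\[
\|z\|_{0,\Sigma}\lesssim h|z|_{1,\Sigma}\lesssim h^2|z|_2 .
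\]
The product rule then yields
\begin{align*}
|z-z_h|_1&\lesssim|z|_{1,\Sigma}+h^{-1}\|z\|_{0,\Sigma}\lesssim h|z|_2,\\
|z_h|_2&\lesssim|z|_2+h^{-1}|z|_{1,\Sigma}+h^{-2}\|z\|_{0,\Sigma}\lesssim|z|_2 .
\end{align*}
With \eqref{lagrange} and \eqref{split} we conclude that
\[
|w-w_h|_1\le|w_0-I_hw_0|_1+|z-z_h|_1+|z_h-I_hz_h|_1\lesssim h\|w\|_2. \qedhere
\]
\end{proof}

The two lemmas bound the Galerkin error for any right-hand side.

\begin{lem}\label{galerkin}
For every $g\in L^2(\Omega)$ and $m=0,1$,
\[
\|(G-G_h)g\|_m\lesssim h^{2-m}\|g\|_0 .
\]
\end{lem}

\begin{proof}
Put $d:=(G-G_h)g$, and write $Gg=w+K\chi S$ as in Lemma \ref{regularity}. Since $G_hg$ is the $a$-orthogonal projection of $Gg$ onto $V_h$, Lemmas \ref{singular} and \ref{regular} give
\[
|d|_1\le|w-w_h|_1+|K|\,|\chi S-s_h|_1\lesssim h\|g\|_0 .
\]
This is the case $m=1$. Applying it to both $g$ and $d$, we obtain
\[
\|d\|_0^2=a(Gd,d)=a\bigl((G-G_h)d,d\bigr)\lesssim h^2\|d\|_0\|g\|_0. \qedhere
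\]
\end{proof}

\section{Discrete optimal control problem}

\subsection{Discrete optimality conditions}

Variational discretization replaces $G$ by $G_h$ and leaves $U_{ad}$ unchanged. As in Section 2, the functional $v\mapsto J(G_h(v+f),v)$ has a unique minimizer $u_h\in U_{ad}$, characterized by
\begin{equation}\label{opth}
y_h=G_h(u_h+f),\quad p_h=G_h(y_h-y_d),\quad (p_h+\alpha u_h,v-u_h)\ge0\quad\forall v\in U_{ad}.
\end{equation}

\subsection{Error estimates}

Case I of the following result is \cite[Theorem 4.2]{WYX}.

\begin{thm}\label{main}
In Case I or Case II, with $\chi$ as in Section 2, let $V_h=V_h^1$ or $V_h^2$ be built on a shape-regular triangulation of $D$. Then the solutions of \eqref{opt} and \eqref{opth} satisfy
\begin{align}
\|u-u_h\|_0+\|y-y_h\|_0+\|p-p_h\|_0&\lesssim h^2M,\label{L2}\\
|y-y_h|_1+|p-p_h|_1&\lesssim hM,\label{H1}
\end{align}
where $M:=\|u\|_0+\|f\|_0+\|y_d\|_0$.
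\end{thm}

\begin{proof}
Set $e:=u-u_h$, $\xi:=(G-G_h)(u+f)$ and $\eta:=(G-G_h)(y-y_d)$. Since $\|y\|_0\lesssim\|u+f\|_0$, Lemma \ref{galerkin} gives
\begin{equation}\label{defects}
\|\xi\|_m+\|\eta\|_m\lesssim h^{2-m}M,\qquad m=0,1.
\end{equation}
Subtracting the equations in \eqref{opth} from those in \eqref{opt}, we get
\begin{equation}\label{errors}
y-y_h=\xi+G_he,\qquad p-p_h=\eta+G_h\xi+G_h^2e .
\end{equation}
Take $v=u_h$ in \eqref{opt} and $v=u$ in \eqref{opth}, and add the two inequalities. As $G_h$ is self-adjoint,
\begin{equation}\label{monotone}
\alpha\|e\|_0^2\le-(p-p_h,e)=-(\eta+G_h\xi,e)-\|G_he\|_0^2 .
\end{equation}
Hence $\alpha\|e\|_0\le\|\eta+G_h\xi\|_0\lesssim h^2M$. By \eqref{Gh}, every term in \eqref{errors} that contains $G_h$ now has $H^1$ norm $\lesssim h^2M$. The other two terms are bounded in \eqref{defects}, and \eqref{L2} and \eqref{H1} follow.
\end{proof}

\begin{rem}
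The explicit dependence on $\alpha$ in \cite[Theorem 4.1]{WYX} is retained. Moving the last term of \eqref{monotone} to the left and using the Cauchy--Schwarz inequality gives
\[
\alpha\|e\|_0^2+\|G_he\|_0^2\le\|\xi\|_0^2+\alpha^{-1}\|\eta\|_0^2 .
\]
The four inequalities of that theorem follow from this bound, \eqref{errors} and \eqref{Gh}.
\end{rem}

\section{A counterexample}

It remains to explain why unfitted meshes were paired with the Neumann condition. A Dirichlet condition imposed strongly inside elements causes boundary locking, an effect familiar in the XFEM literature (cf.\ \cite{MBT}). The next example shows that it destroys both estimates, even for a smooth solution.

\begin{example}
An unfitted Dirichlet crack.
\end{example}

Let $\Omega=(-1,1)^2\setminus([0,1]\times\{0\})$, $V=H_0^1(\Omega)$ and $S=r^{1/2}\sin(\theta/2)$. Divide the uncracked square into $N\times N$ equal squares, with $N$ odd, and bisect each by a diagonal. Define $V_h^1$ and $V_h^2$ on this mesh by the formulas of Section 3.1, with $r_1,r_s<\rho$ for some fixed $\rho<1$. Choose
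\[
y_d=\sin\pi x_1\,\sin\pi x_2,\qquad f=2\pi^2y_d,\qquad u_0=-1,\qquad u_1=1 .
\]
The solution of \eqref{opt} is $(y,p,u)=(y_d,0,0)$.

For large $N$, every $v_h$ in either space vanishes on $P:=(\rho,1)\times(0,1/N)$. Indeed, the singular enrichments are zero on each triangle $T$ that meets $P$, and the crack crosses $T$. On the upper part of $T$, the function $v_h$ is thus affine and zero on the crack, so $v_h=c_Tx_2$ there. Continuity across the edges between consecutive triangles makes all the $c_T$ equal. The boundary condition on $x_1=1$ makes them zero.

In particular $y_h=0$ on $P$. Since $h=2\sqrt2/N$,
\[
|y-y_h|_1\ge\|\partial_2y\|_{0,P}\gtrsim h^{1/2},\qquad
\|y-y_h\|_0\ge\|y\|_{0,P}\gtrsim h^{3/2}.
\]
Thus neither \eqref{L2} nor \eqref{H1} holds.

\begin{rem}
This need not conflict with the rates reported in \cite[Examples 6.1 and 6.2]{WYX}. The crack there lies on the negative $x_1$-axis. With the polar angle taken in $(-\pi,\pi)$, the exact state and co-state have zero normal derivative on it. After a rotation, the geometry and the crack condition are then those of Case II.
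\end{rem}

\end{document}
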